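# Cascade: Polylogarithmic Average Queues for Random Permutations in Fat Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ofan, the load balancer of McClure et al., keeps the average queue of a three-level fat tree bounded as messages grow, even at full line rate. That theorem is proved in an approximate queueing model, and its constant depends on the switch radix $k$. We study the actual FIFO network, in slotted time, under a synchronous random permutation. For long messages, we show that Ofan's average queue is $\Omega(\sqrt k)$. We then present Cascade, whose average queue is $O(\log^2 k)$ for every message size. Cascade needs shared random tables, sequence numbers and a common clock, but no feedback or control messages. It is within one logarithmic factor of optimal for long messages: any scheme whose first-hop choices depend only on the flows of the local edge switch has average queue $\Omega(\log k)$. A second configuration keeps every queue and every delay within $O(k^{1/3}\log k)$ with high probability. The improvements are asymptotic in $k$.

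## 1 Introduction

**Load balancing at line rate.** In an AI training collective, all hosts transmit at once and at full speed, so a backlog has almost no spare capacity in which to drain. McClure et al. [1] therefore judge a load-balancing (LB) scheme by its average queue size $q(m)$ under a random permutation with $m$ packets per flow. They find that random spraying gives $q(m)=\Theta(\sqrt m)$. Their scheme Ofan rotates over the uplinks separately for each destination and attains $q(m)=\Theta(1)$ [1, Thm. 5].

**What the constant hides.** This theorem treats the network as fixed. Beyond the first queueing layer, it also rests on an $N\,D/D/1$ approximation. We show that the conclusion survives in the real network, but that the constant is at least of order $\sqrt k$. The reason is that about $k/2$ independently initialized rotations meet on each edge uplink.

It is easy to stagger the rotations that leave one switch, or those that enter one switch. The difficulty is to do both when no source switch knows what the others carry.

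**Cascade.** Our scheme does both, using three ideas.

**(1) Start from a timetable that suits the destinations.** Shared tables give each packet a default path. These paths load the downlinks evenly and leave all the imbalance at the sources, where it can be observed.

**(2) Repair each time scale with different destinations.** Over $L$ slots, an uplink is off by about $\sqrt L$ packets. A fraction of about $1/\sqrt L$ of the destinations suffices to cancel this error, and they pay a delay of about $\sqrt L$. Up to logarithms, each scale thus adds a constant to the average.

**(3) Make the repairs linear.** Expected corrections are linear in the measured imbalance. This lets us prove that the corrections of different sources add up like independent noise.

**Contributions.** All results are for the model of §2: slotted time, a synchronous random permutation, and no failures or ACKs. Table 1 summarizes them.

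- We bound Ofan's queues from both sides, without a queueing approximation (Thm. 1).
- We prove a logarithmic lower bound for every *open-loop* scheme, meaning one whose first-hop choices ignore the traffic of other switches (Thm. 2).
- We reduce the average queue to $O(\log^2k)$, uniformly in $m$ (Thm. 3). This is our main result.
- With different parameters, we make even the largest queue polynomially smaller than Ofan's average queue for long messages (Thm. 4).

| Scheme | Average queue | Largest delay |
|---|---|---|
| Ofan (Thm. 1) | $\Omega(\sqrt k)$ and $O(k)$ | $\Omega(\sqrt k)$ in mean |
| Any open-loop scheme (Thm. 2) | $\Omega(\log k)$ | $\Omega(k^{1/4})$ in root mean square |
| Cascade, average configuration (Thm. 3) | $O(\log^2k)$ | $O(\sqrt k\log k)$ |
| Cascade, tail configuration (Thm. 4) | $O(k^{1/3}\log k)$ | $O(k^{1/3}\log k)$ |

*Table 1: Bounds for $m\ge k^2$. The upper bounds hold for every $m$. Cascade's delay bounds hold with probability at least $1-k^{-10}$.*

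§2 gives the model, §3 the lower bounds, and §4 the algorithm and its guarantees. §5 discusses limitations and §6 earlier work. Proofs are in the appendices.

## 2 Background and Methodology

### 2.1 Network and Workload

We use the topology, workload and metric of [1, §3.3], in slotted time.

**Topology.** Let $w=k/2\ge2$. There are $k$ pods, each with $w$ edge switches and $w$ aggregation switches. Each edge switch serves $w$ hosts, so there are $n=2w^3$ hosts and $5n$ switch output queues. Uplink $a$ of an edge switch leads to aggregation switch $a$ of its pod, whose uplink $c$ leads to core $(a,c)$. The aggregation and core switches with a given $a$ form *plane* $a$. Packets follow shortest paths.

**Workload.** Host $u$ sends to $\pi(u)$, where $\pi$ is a uniformly random derangement. Its packet with sequence number $t\in\{0,\dots,m-1\}$ is *released* to its edge switch in slot $t$.

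**Queues.** A switch sees the arrivals of a slot and places them at once in unbounded FIFO output queues, in input-port order. Every nonempty queue transmits one packet per slot, and that packet reaches the next switch in the next slot. There are no failures, ACKs or congestion control.

**Metrics.** Let $N(t)$ be the number of packets in all queues in slot $t$, including those being transmitted. Then
$$q(m)=\frac1{5nm}\sum_{t=0}^{m-1}\mathbb E\,N(t).$$
A packet's *delay* is the total number of slots it spends in queues, and $D$ is the largest delay. No queue ever exceeds $D$. Moreover, $5q(m)$ is at least $1$ and at most the expected delay of a uniformly chosen packet.

### 2.2 Open-Loop LB

A scheme is *open-loop* if the uplinks taken at each edge switch are determined by the identity of that switch, the destinations of its own hosts, $m$, and a random seed independent of $\pi$. The seed may be shared by all switches. Aggregation switches are unrestricted.

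In our model, this class contains Ofan, DRB [3], random spraying, and adaptive routing based on local uplink queues. It excludes schemes that react to remote congestion.

## 3 Queue-Size Lower Bounds

### 3.1 Square-Root Growth in the Radix

Ofan keeps one pointer per destination edge switch at each edge switch, and one per destination pod at each aggregation switch. Each pointer runs through the uplinks in a fixed cyclic order, from an independent uniform starting point. Over half a rotation, whether a flow visits a given uplink is therefore a coin toss.

**Theorem 1.** *Under Ofan, $q(m)=\Omega\big(\sqrt{\min(m,k)}\big)$. Also, $D=O(k)$ always holds, so $q(m)=O(k)$.*

The proof is in Appendix B.

### 3.2 Logarithmic Growth for All Open-Loop Schemes

Consider a window of $L$ slots. To balance an uplink, a source must let about $\sqrt L$ of its packets depend on local information. Other sources cannot anticipate these choices, so the destinations receive them as noise. A downlink with backlog about $b$ tolerates about $\min(b^2,L)$ such packets. Summing this constraint over all scales gives the following result (Appendix C).

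**Theorem 2.** *Every open-loop scheme has $q(m)=\Omega(\log\min(m,k))$. If $m\ge k^2$, it also has $\mathbb E\,D^2=\Omega(\sqrt k)$.*

Thus a polylogarithmic average is possible only if some packets wait much longer than the typical one.

## 4 Cascade

### 4.1 Algorithm

**Roles and parameters.** Each pod is given, in advance, one role as a destination: *shift*, *pool*, *free* or *plain*. Edge switches repair imbalance using traffic to shift pods. Aggregation switches use traffic to pool and free pods. Traffic to plain pods follows the default timetable.

Let $A$ be a large constant, and let $A'$ be a constant that is large in terms of $A$. Put $\lambda=\ln w$ and $H=A\lambda$. Let $W$ be the least power of two with $W\ge w$, and let $\Delta$ be the least odd integer with $\Delta\ge\lambda^3$.

The *levels* are the powers of two $L\in[\lambda^2,W]$. Level $L$ owns a set $\mathcal E_L$ of shift pods, and we put
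$$\varepsilon_L=A\sqrt{\lambda/L},\qquad \rho_L=k\varepsilon_L/|\mathcal E_L|.$$
Pool pods form classes $i=1,\dots,p$. Class $i$ has $K_i$ pods and an odd pool size $B_i$. Table 2 gives the values.

| | Average configuration | Tail configuration |
|---|---|---|
| Epoch length $T$ | $w^2$ | $w\lceil A'\lambda w^{1/3}\rceil$ |
| Size of $\mathcal E_L$ | $\lceil k\varepsilon_L\rceil$ | $\max(\lceil k\varepsilon_L\rceil,\lfloor k/(10\lambda)\rfloor)$ |
| Pool sizes | $B_i=41^{2i}\Delta$, as long as $B_i\le Hw$ | $p=1$, with $B_1$ the least odd integer $\ge A\sqrt{\lambda T}$ |
| Pods in class $i$ | $K_i=\lceil kA\sqrt{\lambda/B_i}\,\rceil$ | $K_1=w$ |
| Free pods | $K=\lceil\sqrt w\,\rceil$ | none |

*Table 2: The two configurations.*

For large $k$, these sizes add up to less than $k$, and the remaining pods are plain. For $k$ below a suitable constant, all pods are plain and $T=w^2$.

**Edge switches.** A shared table gives each edge switch $F$ an independent uniform key $\kappa(F)\in\{0,\dots,W-1\}$. Host $j\in\{0,\dots,w-1\}$ under $F$ has *home position* $\lfloor jW/w\rfloor\oplus\kappa(F)$, where $\oplus$ is bitwise XOR. Its *rank* is the number of hosts under $F$ with smaller home positions.

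In slot 0, each edge switch places each of its $w$ flows, including internal ones, at the home position of its destination. A flow is *repeated* if another flow has the same source and destination edge switches. Repeated flows stay at home and are ignored in the balancing below. Every other flow to $\mathcal E_L$ is *marked for level $L$*, independently with probability $\rho_L$.

The switch handles the levels in decreasing order. At level $L$, it cuts $[0,W)$ into aligned blocks of length $L$. The *level-$L$ bit* of a position tells which half of its block it lies in. In each block, the switch does the following.

1. Let $u$ be the number of flows marked for level $L$. Among the other flows, let $y$ be the number with bit 0 minus the number with bit 1.
2. If $|y|>u$, the block *fails* and is left unchanged.
3. Otherwise, give bit 0 to a uniformly random set of $(u-y)/2$ of the $u$ marked flows, rounding by a fair coin. Give bit 1 to the rest of them.

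A flow with final position $x$ has *phase* $\phi=\lfloor xw/W\rfloor$. Its packet $t$ is assigned uplink $(\phi+t)\bmod w$.

**Epochs.** Aggregation switches work in epochs of $T$ slots. At the start of each epoch, they reset their state and reuse the same random bits. The rules below choose a *port* for each core-bound packet. The physical uplink is this port plus the epoch number, modulo $w$.

**Tickets.** Consider packet $t$ in plane $a$, bound for a host under edge switch $F$ in a non-free pod $Q$. The switch recovers $\phi=(a-t)\bmod w$ and computes the packet's *nominal slot* and *ticket*:
$$\tau=t+\phi-\mathrm{rank},\qquad \nu=\big(\text{index of }F\text{ in }Q+g(Q,a,\tau-t_0)\big)\bmod w.$$
Here the rank is that of the destination host, $t_0$ is the first slot of the epoch, and $g$ is a shared table of independent uniform values modulo $w$. Packets to plain and shift pods use their tickets as ports.

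**Counters.** For each pool pod of class $i$, other than its own pod, the switch keeps $B_i$ cells. For uniform notation, it also keeps such cells for its own pod if that is a pool pod; their treatment is given under "The local pod" below. Initially the cells are unlocked and hold independent uniform tickets. They store port numbers only, so no packet is held back.

The *centered histogram* of a list of ports has, in coordinate $c$, the number of occurrences of $c$ minus $1/w$ times the length of the list. The switch maintains these vectors:

- $U$ is the centered histogram of the tickets of the packets seen in this epoch.
- For a free pod $Q$, $e_Q$ is $U/K$ plus the centered histogram of the ports chosen for $Q$.
- $Y_{p+1}$ is $U$ plus the centered histogram of the ports chosen for all free pods.
- $Z_i$ is the centered histogram of the class-$i$ cells, with initial value $Z_i^0$.
- $Y_i=Y_{i+1}-(Z_i-Z_i^0)$ for $i=p,\dots,1$.

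We write $Y_i(s)$ for the value at the end of slot $s$, with $Y_i(s)=0$ for $s<t_0$.

**Free pods.** A packet to a free pod $Q$ takes port $c$ with probability $(1-e_Q(c)/H)/w$. As a safeguard, it takes a uniform port if $\max_c|e_Q(c)|>H$.

**Pool pods.** Number the packets to a given class-$i$ pod $1,2,\dots$ in order of arrival within the epoch. Packet $j$ visits cell $j\bmod B_i$. To *swap* is to use the stored ticket as one's port and leave one's own ticket in the cell.

- An odd packet swaps. It then locks the cell with probability $\frac12+\theta(\nu)$, where $\nu$ is its own ticket and
$$\theta=Y_{i+1}(\tau-\Delta)/S_i,\qquad S_i=K_iB_i/k.$$
As a safeguard, it uses $\theta=0$ if $\max_c|\theta(c)|>\frac12$.
- An even packet swaps if the cell is unlocked. Otherwise it unlocks the cell and uses its own ticket.

Since $B_i$ is odd, odd and even packets alternate at each cell. Tickets for overused ports tend to stay in the cells longer. Each class thereby absorbs the imbalance left by the larger pools. What remains is $Y_1$, the centered histogram of the ports chosen.

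**The local pod.** No core-bound packet is addressed to a switch's own pod. If that pod is a pool or free pod, the switch therefore simply omits it from its class: it discards the corresponding cells or counter, and uses $K_i-1$ or $K-1$ in place of $K_i$ or $K$ in all the formulas above.

### 4.2 Bounded Queue Sizes

Cascade is open-loop, and each switch acts only on the northbound packets it has received. The following bounds cover all five queueing layers, and their constants are absolute (Appendices D–F).

**Theorem 3.** *In the model of §2, for every $m\ge1$, the average configuration satisfies*
$$q(m)=O(\log^2k).$$
*With probability at least $1-k^{-10}$, it also satisfies $D=O(\sqrt k\log k)$.*

The tail configuration spreads the repairs over many more destinations. This gives a weaker bound on the average and a stronger bound on the slowest packet.

**Theorem 4.** *In the model of §2, for every $m\ge1$, the tail configuration satisfies $q(m)=O(k^{1/3}\log k)$. With probability at least $1-k^{-10}$, all queues and delays are $O(k^{1/3}\log k)$, so all data is delivered within $m+O(k^{1/3}\log k)$ slots.*

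## 5 Discussion

**Practicality.** The constants are very large, and we claim no gain at current radices. Cascade also needs more than Ofan does: shared tables, sequence numbers, a common clock and more switch state. The analysis relies on a synchronous start and a random permutation.

**Remaining gaps.** For long messages, the best open-loop average queue lies between $\log k$ and $\log^2k$. For the largest delay, the exponent lies between $1/4$ and $1/3$. We do not close either gap.

## 6 Related Work

**Destination-based rotation.** The closest work is Ofan [1], first presented in [2]. It builds on DRB [3], which also argues for bounded queues near full load, and on Ethereal [4]. The exact bounds for these schemes in [1] concern edge uplinks, and the upper bound of Thm. 1 extends that counting argument to the other layers. We know of no earlier open-loop scheme with a proved $o(\sqrt k)$ average queue for long messages at full load.

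**Default paths with local repair.** Wang et al. [5] start from destination-indexed D-mod-$k$ paths and redirect a limited amount of traffic to balance the uplinks. Our first idea follows the same principle. Their queueing analysis assumes Poisson traffic below full load.

**Discrepancy.** Our lock rule adapts the two-thinning step of Dwivedi et al. [6, Prop. 3.1], who also balance dyadic scales. Recursive halving is familiar from Ajtai, Komlós and Tusnády [7], and balancing with a small flexible fraction from Peres, Talwar and Wieder [8]. In our setting, each repair also disturbs a remote link that the switch cannot observe.

**Distributed switching.** Attiya and Hay [9] prove delay lower bounds for distributed dispatch in parallel packet switches under worst-case traffic. Thm. 2 concerns a single random permutation.

## 7 Conclusion

Destination-based rotation removes the dependence of queues on message size, but Ofan's queues still grow polynomially with the radix. For synchronous random permutations, local repairs at separate time scales reduce the average to $O(\log^2k)$. For long messages, no open-loop scheme improves on this by more than a logarithmic factor.

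## Appendix A: Tools

**Concentration.** Freedman's inequality [10] applies to a martingale $M$ that starts at 0, has increments bounded by $b$, and has total conditional variance at most $\sigma^2$. It states that
$$\Pr(|M|\ge x)\le2\exp\left(-\frac{x^2}{2\sigma^2+2bx/3}\right).$$
We write *whp* for failure probability $O(w^{-40})$. Thus, whp,
$$|M|=O(\sigma\sqrt\lambda+b\lambda).\tag{1}$$
This includes sums of independent centered variables. A hypergeometric variable obeys the same bound as the corresponding binomial [11]. We intersect at most $w^{20}$ such events, and we also say whp of their intersection.

**Anticoncentration.** For independent fair signs $s_j$, Khintchine's inequality [12] gives $\mathbb E|\sum_js_jx_j|\ge(\frac12\sum_jx_j^2)^{1/2}$.

**Lemma 1.** *Suppose a link carries at most $x+\sigma$ of the packets released in any $x$ consecutive slots. Suppose each of its packets joins its queue within $d$ slots of release. Then the queue never exceeds $d+\sigma+1$.*

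*Proof.* At most $x+d+\sigma$ packets join in the first $x$ slots of a busy period, and $x-1$ leave before the last of these slots. ∎

**Lemma 2.** *The destinations of any $2w$ fixed hosts are within total variation distance $O(1/w)$ of independent uniform hosts.*

*Proof.* Condition on the destinations of $r<2w$ hosts, and suppose another host $u$ has $\pi(u)=v$. Exchange the destinations of $u$ and an unconditioned host $u'$, possibly $u$ itself. The result is a derangement unless $u'=v$ or $\pi(u')=u$, and it determines both $\pi$ and $u'$. So the conditional probability of $\pi(u)=v$ is at most $1/(n-r-2)$. Each of the $2w$ successive conditional laws is therefore within $O(w/n)$ of uniform. ∎

## Appendix B: Proof of Theorem 1: Ofan's Queues

**Lower bound.** Since $q(m)\ge1/5$, we may assume that $\min(m,w)$ is large. Let $L=\lfloor\min(m,w)/2\rfloor$ and fix an edge switch. By Lemma 2 and Markov's inequality, with probability $1-O(1/w)$ it has no internal flow and at least $w/2$ of its flows have a pointer to themselves. Condition on such a $\pi$.

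Let $X$ count the packets that one uplink receives in $L$ consecutive release slots. Then $\mathbb EX=L$. Each flow with its own pointer contributes a Bernoulli$(L/w)$ variable, independent of all other contributions.

Let $Z$ be the centered sum of these Bernoulli variables. Its variance is $\sigma^2\ge L/4$, and $\mathbb EZ^4\le3\sigma^4+\sigma^2$. By the inequalities of Jensen and Hölder,
$$\mathbb E(X-L)^+=\tfrac12\mathbb E|X-L|\ge\tfrac12\mathbb E|Z|\ge\frac{\sigma^3}{2(\mathbb EZ^4)^{1/2}}=\Omega(\sqrt L).$$
The queue in the last of the $L$ slots is at least $(X-L)^+$. This applies to a fifth of the queues in at least half of the slots.

**Upper bound.** A pointer sends at most $j/w+1$ of any $j$ consecutive packets to one uplink. At most $w$ edge pointers feed an edge uplink or an aggregation-to-edge link. Each such link therefore carries at most $x+w$ of the packets released in $x$ slots. By Lemma 1, packets reach the aggregation layer within $O(w)$ slots.

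Hence, in $x$ slots, the aggregation switches of a plane receive from below at most $w(x+O(w))$ packets from a given pod, and at most that many for a given pod. At most $k$ pointers split them. So every core link carries at most $x+O(w)$ of the packets released in $x$ slots. A link to a host carries at most $x$. Applying Lemma 1 layer by layer gives $D=O(k)$. ∎

## Appendix C: Proof of Theorem 2: Logarithmic Scaling

**Proof outline.** Small queues force link counts to be nearly exact (Step 1). We measure how much a flow's routing changes when the flow is moved to another source. Destinations bound this quantity from above (Step 2), and sources bound it from below (Step 3). We then sum over scales (Step 4).

**Lemma 3.** *Let $S$ be a sum of $w$ i.i.d. nonnegative integer variables $G_j$. If $1\le L\le w/4$, then $\mathbb E|S-L|\ge\sqrt L/7$.*

*Proof.* Let $\delta=\mathbb E|S-L|$. If $\Pr(G_1=0)<1/2$, then $\mathbb ES\ge2L$, so $\delta\ge L$.

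Otherwise, take independent copies $G'_j$ and put $S_0=\sum_jG_j\mathbf 1[G'_j=0]$. Then $S_0\le S$ and $\mathbb E[S_0\mid G]\ge S/2$. Using $\sqrt{S_0}\ge S_0/\sqrt S$ for $S>0$, we get $\mathbb E\sqrt{S_0}\ge\frac12\mathbb E\sqrt S\ge\frac12(\sqrt L-\delta)$.

By integrality, $\sum_j(G_j-G_j')^2\ge S_0$. Khintchine's inequality now gives
$$2\delta\ge\mathbb E\Big|\sum_j(G_j-G'_j)\Big|\ge\frac{\sqrt L-\delta}{2\sqrt2}.$$
The claim follows since $1+4\sqrt2<7$. ∎

*Proof of Theorem 2.* It suffices to treat a fixed seed. Put $\bar q=5q(m)\ge1$ and $M=\min(m,w)$, which we may assume large. Fix an integer $1\le L\le M/4$.

**Step 1: link counts.** Choose a uniformly random link, either among the $n$ edge uplinks or among the $n$ aggregation-to-edge links. Let $b(t)$ count the packets routed through it that are released before slot $t$ but not transmitted on it before slot $t$. Then $\mathbb Eb(t)\le\mathbb EN(t)/n$.

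For a window $I=[s,s+L)$, let $C(I)$ count its packets released in $I$, and let $\mathrm{idle}(I)$ count its idle slots in $I$. Conservation of packets gives
$$C(I)-L=b(s+L)-b(s)-\mathrm{idle}(I).\tag2$$

Choose $t^*\in[m/2,m-1]$ with $\mathbb EN(t^*)/n\le3\bar q$. A flow stays within its edge switch with probability at most $1/w^2$. Conservation on $[0,t^*)$ thus gives $\mathbb E\,\mathrm{idle}([0,t^*))\le m/w^2+3\bar q$.

From now on, $s$ is uniform in $\{0,\dots,t^*-L\}$, a set of at least $m/4$ values. Then $\mathbb Eb(s)$ and $\mathbb Eb(s+L)$ are at most $4\bar q$, and
$$\mathbb E\,\mathrm{idle}(I)\le\frac{4L}{w^2}+\frac{12\bar qL}m,\qquad\mathbb E|C(I)-L|=O(\bar q).\tag3$$

**Step 2: the destination side.** Split the edge switches into fixed pairs $\{E,\bar E\}$. Give each host $v$ an independent uniform offset $r_v\in\mathbb Z_w$.

Fix the offsets and an edge switch $F$. For each host $v$ under $F$, define an operation on derangements as follows. If $v$ receives from host $j$ of $E$, exchange the destinations of that host and host $r_v-j$ of $\bar E$. Do so only if no other host of $E\cup\bar E$ sends to $F$ and the result is a derangement. Otherwise do nothing.

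Each operation is an involution. It changes destinations only within a pair that contains no other source of $F$. Hence the operations commute. Since the scheme is open-loop, the operation for $v$ does not affect the edge uplinks used by any other flow to $F$.

Consider the link from plane $a$ into $F$. Let $\delta_v$ be the absolute change in its count $C(I)$ under the operation for $v$, and let $V=\sum_v\delta_v$. Conditional on the orbit of $\pi$ under these operations,
$$C(I)=\text{constant}+\tfrac12\sum_vs_v\delta_v,$$
with independent fair signs $s_v$.

Let $z$ be the orbit average of $|C(I)-L|$. Symmetry, Khintchine's inequality and integrality give $V\le\sum_v\delta_v^2\le8z^2$. Also, $C(I)\ge0$ on the whole orbit, so $V/2$ is at most the orbit average of $C(I)$, which is at most $L+z$. Therefore
$$V\le8\min(z^2,L)+4z.\tag4$$

**Step 3: the source side.** Fix an edge switch $E$, and let $v_j$ be the destination of its host $j$. Let $X_j$ count the packets that this host releases in $I$ and sends on uplink $a$.

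Let $X'_j$ be the same count for host $r_{v_j}-j$ of $\bar E$, if its destination were replaced by $v_j$ and the other destinations of $\bar E$ were kept. Here we extend the scheme arbitrarily to destination lists that cannot occur. Whenever the exchange for $v_j$ is performed, $\delta_{v_j}=|X_j-X_j'|$.

By Lemma 2, each exchange is skipped with probability $O(1/w)$. The average of $|X_j-X_j'|$ over $a$ is at most $2L/w$. Averaging over $a$, $E$ and $F$, we obtain
$$\mathbb EV\ge\mathbb E\sum_j|X_j-X'_j|-O(1).$$

The indices $r_{v_j}-j$ are independent, uniform, and independent of $\pi$. Suppose the $2w$ destinations of $E\cup\bar E$ were also independent and uniform. Then, given $a$, $I$ and the destinations of $\bar E$, the $X_j'$ would be i.i.d., and Lemma 3 would apply.

The average of $|\sum_jX'_j-L|$ over $a$ is at most $2L$. By Lemma 2, returning to the true distribution therefore costs $O(L/w)$, so $\mathbb E|\sum_jX_j'-L|\ge\sqrt L/7-O(1)$. On the other hand, $\mathbb E|\sum_jX_j-L|=O(\bar q)$ by (3). Hence
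$$\mathbb EV\ge\sqrt L/7-O(\bar q).\tag5$$

**Step 4: summing over scales.** Put $\psi_L(x)=\min(x^2,L)/\sqrt L$. For nonnegative arguments,
$$\psi_L(x)\le x,\qquad\psi_L(x_1+x_2+x_3)\le3\sum_i\psi_L(x_i),\qquad\sum_{i\ge0}\psi_{4^i}(x)\le4x.$$

Let $\beta$ be the orbit average of $b(t)$, for a uniform aggregation-to-edge link and a uniform $t\in\{0,\dots,m-1\}$. Its law does not depend on $L$, and $\mathbb E\beta\le\bar q$.

By (2), $z$ is at most the sum of the orbit averages of $b(s)$, $b(s+L)$ and $\mathrm{idle}(I)$. The laws of $s$ and $s+L$ are each at most four times the law of $t$. Combining (3)–(5) gives
$$\frac17\le192\,\mathbb E\psi_L(\beta)+O\left(\frac{\bar q}{\sqrt L}+\frac L{w^2}+\frac{\bar qL}m\right).\tag6$$
Sum (6) over $L=1,4,16,\ldots\le M/4$. The left side is $\Omega(\log M)$ and the right side is $O(\bar q)$, which proves the first claim.

For the second claim, let $m\ge k^2$ and $L=\lfloor w/4\rfloor$, and let $c>0$ be a small constant. If $\bar q\ge c\sqrt w$, use $\mathbb ED\ge\bar q$. Otherwise the error term in (6) is below $1/14$, so $\mathbb E\beta^2\ge\sqrt L\,\mathbb E\psi_L(\beta)=\Omega(\sqrt w)$. The packets counted by $b(t)$ cross one link in distinct slots, so $b(t)\le D$. Jensen's inequality gives $\mathbb ED^2\ge\mathbb E\beta^2$. ∎

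## Appendix D: Balance at the Edge Layer

In Appendices D and E, $w$ is large. Hidden constants are independent of $A$ until we fix $A$ in Appendix E, and they never depend on $A'$. Put $v_Q=\rho_LL$ for $Q\in\mathcal E_L$, and $v_Q=0$ for all other pods.

**Lemma 4.** *Whp, all of the following hold.*

*(a) Of the packets released under one edge switch in $x$ consecutive slots, at most $x+O(\lambda^2)$ are assigned any given uplink.*

*(b) Of the packets released for one edge switch of pod $Q$ in $x$ consecutive slots, at most $x+O(\lambda+\sqrt{\lambda v_Q})$ are assigned any given uplink index.*

*(c) Under an edge switch in $\mathcal E_L$, any $x$ consecutive ranks receive $O(\rho_Lx+\lambda)$ marked flows.*

*(d) Any pod $P$ sends between $w/4$ and $w$ flows to any pod $Q$, including $Q=P$. If $Q$ is not a shift pod, any $x\le w$ cyclically consecutive phases hold between $x/4-O(\lambda)$ and $x+O(\lambda)$ of these flows.*

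*Parts (a) and (b) also count packets that stay within their edge switch.*

*Proof.* A uniform permutation is a derangement with probability at least $1/3$, so we may take $\pi$ to be a uniform permutation.

**Step 1: home positions.** An aligned block whose length $\ell$ is a power of two contains $\ell w/W\pm1$ of the values $\lfloor jW/w\rfloor$. XOR permutes the blocks of each length. Every interval is a union of $O(\lambda)$ such blocks. So an interval of length $\ell$ contains $\ell w/W\pm O(\lambda)$ home positions of any given $F$. In particular, the phase of a host's home position is within $O(\lambda)$ of its rank.

Part (c) follows from (1). Given the keys, the counts in (d) are hypergeometric with means $w/2$ and $x/2\pm O(\lambda)$, so (d) follows as well.

**Step 2: few coincidences.** Reveal the destinations of an edge switch one at a time. Each falls under a previously hit edge switch with probability at most $w^2/(n-w)\le1/w$. The same holds for sources. So whp every edge switch sends and receives $O(\lambda)$ repeated flows.

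Similarly, reveal the sources of $F$, and then those of $F'\ne F$. Each of the latter shares an edge switch with a source of $F$ with probability at most $1/w$. So whp only $O(\lambda)$ edge switches send to both $F$ and $F'$.

**Step 3: no block fails.** Since $\varepsilon_Lw\ge\sqrt w$, (1) and Step 2 show that whp each edge switch marks at least $\varepsilon_Lw/2$ flows for level $L$. They go to distinct edge switches, so their home positions are independent and uniform. They are still at home when level $L$ begins. Hence, whp, every block has
$$u\ge\varepsilon_LL/8=(A/8)\sqrt{\lambda L}.$$

A successful block has halves that differ by at most one non-repeated flow. If all higher levels succeed, each block of length $L$ thus holds at most $Lw/W+1$ non-repeated flows.

Let $\mathcal G_L$ consist of $\pi$, the marks, and the key bits and random choices of the levels above $L$. It determines the contents of the blocks of length $L$. Given $\mathcal G_L$, each $y$ is a sum of at most $L+1$ independent fair signs. So $|y|=O(\sqrt{\lambda L})\le u$ whp, if $A$ is large. By induction, no block fails.

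Any cyclic interval of positions is covered by $O(\lambda)$ blocks from the various levels, with total excess length $O(\lambda^2)$. Together with Step 2, this proves (a) for $x\le w$. Each further period of $w$ slots contributes exactly $w$ packets.

**Step 4: destinations.** For pods that are not shift pods, (b) follows from Step 1. Now fix $F$ in a pod $Q\in\mathcal E_L$, and a threshold $z$. Flows to $F$ can change only their level-$L$ bit.

Call a host under $F$ *critical* if its position is below $z$ when this bit is 0, but not when it is 1. The home positions of critical hosts are those in two intervals of equal length, one in each half of a block. So there are at most $L$ critical hosts, and the numbers with home bit 0 and home bit 1 differ by $O(\lambda)$.

Let $\mathcal M$ be the set of marked flows to critical hosts. Whp, $|\mathcal M|=O(v_Q+\lambda)$. Flow $f\in\mathcal M$ gets bit 0 with probability $p_f=\frac12-y_f/(2u_f)$, where $y_f$ and $u_f$ refer to its block at its source. The number of flows to $F$ with positions below $z$ changes by
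$$\sum_{f\in\mathcal M}\Big(\tfrac12-\mathbf 1[\text{home bit}=0]\Big)+\sum_{f\in\mathcal M}\Big(\mathbf 1[\text{new bit}=0]-p_f\Big)-\sum_{f\in\mathcal M}\frac{y_f}{2u_f}.$$
We bound the three sums in turn.

- Given $\pi$ and $\kappa(F)$, the first is a sum over independent marks. It has mean $O(\lambda)$ and variance $O(v_Q)$.
- Given $\mathcal G_L$ and all keys, the second has independent centered terms, because the flows have distinct source switches.
- Given $\mathcal G_L$ and $\kappa(F)$, the third is a linear combination of independent signs, namely the level-$L$ bits of the keys $\kappa(F')$ with $F'\ne F$. By Step 2, each coefficient is $O(\lambda/\sqrt{\lambda L})$. Their absolute values sum to $O(|\mathcal M|L/\sqrt{\lambda L})$. Their squares therefore sum to $O(|\mathcal M|)$.

By (1), each sum is $O(\lambda+\sqrt{\lambda v_Q})$ whp. Taking differences between thresholds proves (b). ∎

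## Appendix E: Balance at the Core Layer

Put $d_0=\lambda^2+\sqrt{\lambda B_1}$, and define
$$d_Q=d_0+\begin{cases}0&Q\text{ plain},\\ \sqrt{\lambda v_Q}&Q\text{ shift},\\ \sqrt{\lambda B_i}&Q\text{ in pool class }i,\\ \lambda\sqrt w&Q\text{ free}.\end{cases}$$

**Lemma 5.** *Fix $\pi$ and the edge-layer randomness so that the conclusions of Lemma 4 hold. Fix a plane and an epoch. Whp, for every interval $J$ in the epoch, each core link of the plane carries at most*
$$|J|-\frac{|J|}{8w}+O(d)$$
*of the packets that reach the aggregation layer from below during $J$. Here $d=d_0$ for an uplink, and $d=d_Q$ for a downlink into pod $Q$.*

**Proof outline.** We write each counter as a linear combination of martingale differences with deterministic coefficients (Step 1). We bound the coefficients for free pods (Step 2) and for pools (Step 3). This shows that the safeguards are never used (Step 4) and controls the downlinks (Step 5). Intra-pod traffic supplies the negative term (Step 6).

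*Proof.* The arrival times are now fixed. By Lemmas 1 and 4(a), each packet arrives $O(\lambda^2)$ slots after its release. We may ignore slots after the last arrival. An aggregation switch receives at most $w$ packets per slot from below. By Lemma 4(d), in any $x$ consecutive slots it receives
$$\text{between }x/4-O(\lambda^2)\text{ and }x+O(\lambda^2)\tag7$$
packets for each non-shift pod other than its own.

An unmarked flow has phase within $O(\lambda)$ of its destination's rank. Its packets therefore arrive within $O(\lambda^2)<\Delta$ slots of their nominal slots. For a flow marked for level $L$, the distance is $O(L)$.

In Steps 2–4, $K$ and $K_i$ denote the values used by the switch under study. These are within a factor of two of those in Table 2.

**Step 1: linear forms.** A *group* consists of the core-bound packets of this plane and epoch that share a non-free destination pod and a nominal slot $\tau$. Since $\tau\equiv a-\mathrm{rank}\pmod w$, a group has at most one packet per destination edge switch. Its tickets are therefore distinct, and each is uniform. Different groups use independent entries of $g$.

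Reveal the randomness in the following order. First reveal, one at a time, the initial cells and the groups of plain and shift pods. Then proceed chronologically. Reveal the port of a free packet when it arrives. Reveal a pool group, with its lock decisions, just after slot $\tau-\Delta$.

Every group is thus revealed before its packets arrive, and after the counters that they read are determined. By (7), successive visits to a cell are more than $2\Delta$ slots apart, so they are revealed in the order in which they occur.

Fix a port $c$. From now on, counters denote their $c$-coordinates. For an initial ticket or a packet's ticket $\nu_j$, put $\xi_j=\mathbf 1[\nu_j=c]-1/w$. For a free packet, let $\xi_j$ be the indicator that it takes port $c$, minus the conditional probability that it does.

For an odd pool packet $j$ with lock indicator $\sigma_j$, and the next visitor $j'$ of its cell, put
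$$\zeta_j=\sigma_j\mathbf 1[\nu_j=c]+\frac{1-\sigma_j}w-\frac{1+\theta_j(c)}w,\qquad\zeta_{j'}=(1-\sigma_j)\,\xi_{j'}.$$
The entries of $\theta_j$ sum to zero, so $\sigma_j$ has conditional mean $\frac12$. It follows that every $\xi$ and $\zeta$ has conditional mean zero when revealed, whether or not safeguards are used. After $j'$ visits, the indicator that the cell holds $c$ equals
$$\frac{1+\theta_j(c)}w+\zeta_j+\zeta_{j'}.\tag8$$

A *form* $X$ is a linear combination of these differences with deterministic coefficients $\alpha$. Define
$$\|X\|=\Big(\frac1w\sum\alpha^2\Big)^{1/2}+\sqrt\lambda\,\max|\alpha|.$$

Each difference is bounded in absolute value by $2/w$ plus the indicator that its ticket (for a free packet, its port) is $c$. That event has conditional probability at most $2/w$. One step reveals at most $2w$ differences, and the event occurs for at most two of them. So a step changes $X$ by $O(\max|\alpha|)$. By Cauchy–Schwarz, its conditional variance is $O(\sum\alpha^2/w)$, with the sum taken over that step. By (1),
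$$|X|=O(\sqrt\lambda\,\|X\|)\quad\text{whp}.\tag9$$

We use two further facts about the norm.

- For $x\ge\lambda$, a form with $O(wx)$ bounded coefficients has norm $O(\sqrt x)$.
- Forms belonging to different switches involve disjoint differences. A sum of at most $k$ of them thus has norm at most $2\sqrt k$ times the largest of their norms.

In Steps 2 and 3 we use the update equations without safeguards. These equations define forms, which agree with the true counters until a safeguard is first used.

**Step 2: free pods.** Consider one switch in the average configuration. A packet to the free pod $Q$ replaces $e_Q$ by $(1-\frac1{Hw})e_Q+\xi_j$. A packet with a ticket adds $\xi_j/K$ to it.

The squared coefficients of $Q$'s own packets sum to at most $Hw$. By (7), a ticket that arrived $x$ slots ago has coefficient at most $2e^{-x/(4Hw)}/K$. Since $K=\Theta(\sqrt w)$ and $Y_{p+1}=\sum_Qe_Q$, at all times
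$$\|e_Q\|=O(\sqrt H),\qquad\|Y_{p+1}\|=O(\sqrt{Hw})=O(\sqrt{B_p}).\tag{10}$$

Let $\Delta\le x\le10Hw$. Over at most $x$ slots, $Y_{p+1}$ changes by $\sum_j\xi_j$, minus one term $e_Q/(Hw)$ for each of at most $2xK$ free packets. The norm of this change is
$$O\big(\sqrt x+x/\sqrt{Hw}\big)=O(\sqrt x).\tag{11}$$
In the tail configuration, $Y_{p+1}=U$. Then (11) still holds, and $\|Y_{p+1}\|=O(\sqrt T)$.

**Step 3: pools.** Regard the initial tickets of a class-$i$ pod as left by packets numbered $1-B_i,\dots,0$. Call a cell *even* if its last visitor has an even number. Each pod always has $(B_i\pm1)/2$ even cells. By (8),
$$Z_i(t)=\frac2{K_iB_i}\sum_{\text{even cells}}Y_{i+1}(s_{\rm cell})+\Xi_i(t).\tag{12}$$
Here $\Xi_i(t)$ is a sum of at most two differences per cell, so $\|\Xi_i(t)\|=O(\sqrt{B_i})$. The time $s_{\rm cell}$ is the slot read by the cell's last odd visitor. If there was no real odd visitor, we take $s_{\rm cell}=t_0-1$, when $Y_{i+1}=0$.

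By (7), any $2B_i+1$ consecutive packets to a pod span at most $8B_i+O(\lambda^2)$ slots. The same bound applies to the time since $t_0$ while fewer packets have arrived. Hence $s_{\rm cell}\in[t-10B_i,t]$.

Define
$$\eta_i=\max_t\|Y_i(t)\|,\qquad\omega_i=\max_{|t-s|\le10B_i}\|Y_{i+1}(t)-Y_{i+1}(s)\|.$$
We prove by downward induction on $i$ that
$$\eta_{i+1}\le B_i,\qquad\omega_i\le2C_1\sqrt{B_i},\qquad\eta_i\le C_2\sqrt{B_i},\tag{13}$$
for absolute constants $C_1,C_2$. For $i=p$, the first inequality follows from Step 2. For $i<p$, it follows from $\eta_{i+1}\le41C_2\sqrt{B_i}$, since $w$ is large.

For the second inequality, write $Y_{i+1}=Y_{p+1}-\sum_{l>i}(Z_l-Z_l^0)$, and consider at most $x=10B_i$ slots. By (11), $Y_{p+1}$ changes by a form of norm $O(\sqrt x)$. So does $\sum_{l>i}\Xi_l$, because at most $wx$ cells are visited in total.

It remains to bound the change in the sum over even cells in (12). A pod of class $l$ receives at most $2x$ packets. Each odd packet removes a term from this sum, and the next packet adds one. The two terms were read at most $10B_l$ slots apart, so their difference has norm at most $\omega_l$. There are at most $x$ such pairs and two unpaired terms per pod. Class $l$ therefore contributes at most
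$$\frac2{B_l}(x\omega_l+2\eta_{l+1})\le20\frac{B_i}{B_l}\omega_l+4.$$
Since $4p=O(\lambda)\le\sqrt{B_i}$, there is an absolute $C_1$ with
$$\omega_i\le C_1\sqrt{B_i}+20\sum_{l>i}\frac{B_i}{B_l}\omega_l\le C_1\sqrt{B_i}\Big(1+40\sum_{r\ge1}41^{-r}\Big)=2C_1\sqrt{B_i}.$$

Finally, the weights in (12) sum to within $1/B_i$ of 1. Subtracting (12) from $Y_{i+1}(t)+Z_i^0$ gives
$$\eta_i\le2\omega_i+\eta_{i+1}/B_i+O(\sqrt{B_i}).$$
This completes the proof of (13).

**Step 4: safeguards and uplinks.** In the average configuration, (9), (10) and (13) show that whp, at all times,
$$|e_Q|=O(\sqrt{\lambda H}),\qquad|Y_{i+1}|=O(\sqrt{\lambda B_i}).$$
The safeguard thresholds are $H=A\lambda$ and $S_i/2\ge\frac A4\sqrt{\lambda B_i}$. In the tail configuration, $|Y_2|=O(\sqrt{\lambda T})$ whp, while $S_1/2\ge\frac A8\sqrt{\lambda T}$.

Fix $A$ large enough for Lemma 4 and for all these forms to stay below their thresholds. Then whp there is no first use of a safeguard, so the forms equal the counters throughout the epoch. The same estimates give $\eta_{i+1}/S_i=O(1/\sqrt\lambda)$.

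The *centered count* of a core link in $J$ is its count minus the average count of the $w$ parallel links from, or to, the same aggregation switch. For an uplink, it is the change in $Y_1$. This is $O(\sqrt{\lambda B_1})=O(d_0)$ whp.

**Step 5: downlinks.** For a non-free pod $Q$, let $G_Q$ be the sum of $\xi_j$ over the core-bound packets to $Q$ that arrive in $J$. Let $n_\tau$ be the number of them with nominal slot $\tau$. Then $G_Q$ is a sum of independent centered Bernoulli$(n_\tau/w)$ variables, so
$$\operatorname{Var}G_Q\le\frac1w\Big(\sum_{\tau\in J}(w-n_\tau)+\sum_{\tau\notin J}n_\tau\Big).$$

Each pair $(F,\tau)$, with $F$ in $Q$, identifies one flow and one sequence number, which may lie outside the message. The pair contributes to the bracket only in three cases.

- The flow is intra-pod and $\tau\in J$. By Lemma 4(d), there are at most $|J|+w$ such pairs.
- The slot $\tau$ is within $O(\lambda^2)$ of an end of $J$. There are $O(w\lambda^2)$ such pairs.
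- The flow is marked and $\tau$ is within $O(L)$ of an end of $J$. By Lemma 4(c), there are $O(w(v_Q+\lambda))$ such pairs.

Thus $\operatorname{Var}G_Q=O(|J|/w+\lambda^2+v_Q)$, and whp
$$|G_Q|=O\big(\sqrt{\lambda|J|/w}+d_Q\big).\tag{14}$$

*Plain and shift pods.* The centered count is exactly $G_Q$.

*Pool pods.* The centered count is $G_Q$ minus the change in the number of tickets $c$ stored for $Q$ across all switches. By (8), that number is a constant, plus $O(kB_i)$ differences, plus the terms $\theta(c)/w$.

The differences have total norm $O(\sqrt{B_i})$. The $\theta$-terms at one switch have total norm $O(B_i/(w\sqrt\lambda))$. Across switches, their norm is $O(B_i/\sqrt{w\lambda})=O(\sqrt{B_i})$, since $B_i\le Hw$. By (9), the change is $O(\sqrt{\lambda B_i})$ whp.

*Free pods.* Let $K$ be as in Table 2. Write $e_Q^P$, $U^P$ and $K^P$ for the values at the switch of pod $P$. The centered count is the change over $J$ in
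$$\sum_{P\ne Q}\Big(e_Q^P-\frac{U^P}{K^P}\Big)=\sum_{P\ne Q}e_Q^P-\frac1K\sum_PU^P+\frac{U^Q}K-\sum_{\substack{P\text{ free}\\P\ne Q}}\frac{U^P}{K(K-1)}.$$
The first term has norm $O(\sqrt{kH})$. Since $\|U^P\|=O(\sqrt T)=O(w)$, the last two have norm $O(\sqrt w)$. By (9), these three terms are $O(\lambda\sqrt w)$ whp.

The change in $\sum_PU^P$ equals the sum of $G_{Q'}$ over all non-free pods $Q'$. This is a sum of independent centered Bernoulli variables with total variance $O(w^2)$, because $|J|\le w^2$ and $v_{Q'}\le2w$. After division by $K$, it is $O(\sqrt{\lambda w})$ whp.

In every case, the centered count satisfies the bound in (14).

**Step 6: spare capacity.** The packets arriving in $J$ were released within $x=|J|+O(\lambda^2)$ consecutive slots. Extend the flows periodically beyond the message if necessary. By Lemma 4(a,b), at most $w(x+O(d))$ packets from a given pod, or to a given pod, are assigned to our plane in these slots.

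By Lemma 4(d), at least $\lfloor x/w\rfloor w/4$ of them are intra-pod and use no core link. The average count of the $w$ parallel links is therefore at most $|J|-|J|/(4w)+O(d)$. Add the centered count, and use $O(\sqrt{\lambda|J|/w})\le|J|/(8w)+O(\lambda)$. ∎

## Appendix F: Proofs of Theorems 3 and 4

**Step 1: only a few distinct epochs.** The input to an edge uplink has period $w$, with at most $w$ packets per period. Its queue in slot $t$ is the maximum, over $s\le t$, of the number of arrivals in $[s,t]$ minus $(t-s)$. Windows longer than $w$ are never needed in this maximum. So the queue is at most $w$, and it is periodic from slot $w$ until the hosts stop.

All epochs contained in $[2w,m]$ therefore see the same arrivals. They use the same random bits, so they choose the same ports. Only $O(1)$ other epochs receive packets. Hence, for large $k$ and any $m$, Lemma 4 and all instances of Lemma 5 hold together with probability at least $1-k^{-10}$. Call this the *good event*.

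**Step 2: a bound that always holds.** Over $w$ consecutive identical epochs, each port is mapped once to each physical uplink. Each flow sends $T/w$ packets per epoch through each plane. So every core link carries at most $wT$ packets from these $wT$ slots. Every other link carries at most $w$ packets from any $w$ consecutive release slots.

Thus Lemma 1 applies to every link with $\sigma=O(nwT)=O(w^6)$, and $D=O(w^6)$ always. This proves both theorems for bounded $k$. It also shows that the complement of the good event contributes $O(1)$ to the expected delay.

**Step 3: joining epochs.** In the average configuration, $\max_Qd_Q=O(\lambda\sqrt w)$, while $T/w=w$.

In the tail configuration, $v_Q=O(\lambda^{3/2}\sqrt w)$ and $B_1=O(\sqrt{\lambda T})$. Therefore
$$\max_Qd_Q=O\big(A'^{1/4}\lambda w^{1/3}\big),\qquad T/w\ge A'\lambda w^{1/3}.$$
Fix $A'$ large enough. In both configurations, Lemma 5 then shows that a complete epoch puts at most $T$ packets on each core link.

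Any interval consists of complete epochs and at most two partial ones. On the good event, each core link thus carries at most $x+O(d)$ of the packets released in $x$ consecutive slots, with $d$ as in Lemma 5.

**Step 4: delays.** On the good event, apply Lemma 1 to the five layers in order.

- Edge uplinks add delay $O(\lambda^2)$, by Lemma 4(a).
- Aggregation uplinks add $O(d_0)$, by Step 3.
- Core downlinks into $Q$ add $O(d_Q)$, by Step 3.
- Aggregation-to-edge links in $Q$ carry only packets for $Q$. They add $O(d_Q)$, by Lemma 4(b).
- Links to hosts of $Q$ carry one flow each, so they add $O(d_Q)$.

Every packet to pod $Q$ therefore has delay $O(d_Q)$. With Step 2 and the bounds on $\max_Qd_Q$, this proves Theorem 4 and the bound on $D$ in Theorem 3.

**Step 5: the average.** All pods receive the same number of packets. In the average configuration, $d_0=O(\lambda^2)$, and
$$\frac1k\sum_Qd_Q\le d_0+\sum_L\frac{|\mathcal E_L|}k\sqrt{\lambda L}+\sum_{i=1}^p\frac{K_i}k\sqrt{\lambda B_i}+\frac Kk\lambda\sqrt w.$$
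By Table 2, each summand in the two sums is $O(\lambda)$, and so is the last term. There are $O(\lambda)$ summands. Together with Step 2, this gives $q(m)=O(\lambda^2)=O(\log^2k)$. ∎
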